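# The Price of Uniformity: How Many Duplicates Survive the Collapsing of Parental Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsible IDA subtracts one common set of variables from all possible parental sets of a treatment. Several of the collapsed sets may still represent the same causal effect. In this paper, we ask how large the number $M$ of collapsed sets can be when there are $N\ge2$ distinct possible effects. For a completed partially directed acyclic graph (CPDAG), the maximum is exactly $2N-2$, so collapsible IDA is always within a factor of two of a minimal enumeration. Background knowledge changes the answer. With known edge directions, the maximum is $(N/\log_2N)^{\log_2N+O(1)}$, and we determine it exactly for all $N\ge 2^{20}$. We also identify the pattern of known edges that causes this growth. With known ancestral relations, the maximum is exactly $2^{N-2}+N-1$. The analysis yields a local algorithm that lists each possible effect once when edge directions are given.

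## 1 INTRODUCTION

When a causal directed acyclic graph (DAG) is known, the effect of a treatment on a target can be computed by adjusting for the parents of the treatment (Pearl, 2009). Observational data usually determine the DAG only up to Markov equivalence, and the equivalence class is represented by a CPDAG (Meek, 1995; Andersson et al., 1997). The IDA framework (Maathuis et al., 2009) therefore reports one effect for every possible parental set. It has been extended to known edge directions (Perković et al., 2017; Fang & He, 2020) and to known ancestral relations (Fang et al., 2025).

The output of IDA can contain arbitrarily many copies of one effect, and in finite samples these copies look like different answers. Liu et al. (2020) proposed collapsible IDA, which shortens the output by subtracting one fixed set from all possible parental sets of a CPDAG. Deng et al. (2026) reduce the graph before running IDA. Guo & Perković (2021) remove all duplicates by orienting edges adaptively and completing Meek's rules after each step.

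These results do not say how much is lost by using a fixed set instead of an adaptive procedure. The available bound for collapsible IDA is exponential in the number of neighbors that it keeps (Guo & Perković, 2021, Table 1). To our knowledge, its output has not been bounded in terms of the number of distinct effects.

In this paper, we determine this loss in the worst case. We first label each parental set by its *exits*, and show that the label corresponds exactly to the effect. We then charge each duplicate to effects that are really distinct. Without background knowledge, no effect is charged twice, which gives a factor of two. The loss becomes quasi-polynomial with known edge directions and exponential with known ancestral relations. In each case we give a matching construction. Finally, we obtain a minimal enumeration for a single treatment that searches the whole graph only once.

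## 2 PRELIMINARIES

### 2.1 NOTATION AND DEFINITIONS

The letters $U,V,X,Y,Z$ denote vertices, and a vertex is identified with its singleton. We write $pa(X,\mathcal G)$ for the parents of $X$ and $ne(X,\mathcal G)$ for its *neighbors*, the vertices joined to $X$ by undirected edges. A path is *partially directed* if each edge is undirected or points forward. A single vertex counts as a path, and the empty set counts as a clique.

The DAGs represented by a CPDAG $\mathcal G^*$ form the class $[\mathcal G^*]$. They are the DAGs with a given skeleton and given v-structures. No partially directed cycle of $\mathcal G^*$ contains a directed edge, its chain components are chordal, and the vertices of one chain component have the same parents in $\mathcal G^*$ (Meek, 1995; Andersson et al., 1997).

### 2.2 BACKGROUND KNOWLEDGE

*Pairwise knowledge* is a set $\mathcal B$ of statements of the forms "$U$ is a parent of $V$", "$U$ is not an ancestor of $V$" and "$U$ is an ancestor of $V$". The DAGs in $[\mathcal G^*]$ that satisfy $\mathcal B$ form the class $[\mathcal G^*,\mathcal B]$, which we assume is nonempty.

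We call $\mathcal B$ *edge knowledge* if it uses only the first two forms. The class is then exactly the one represented by a maximal PDAG $\mathcal H$, whose directed edges are those shared by all its DAGs (Meek, 1995; Fang & He, 2020).

**Lemma 1 (Fang & He, 2020)** *Let $\mathcal B$ be edge knowledge and $S\subseteq ne(X,\mathcal H)$. Some DAG in the class has parental set $pa(X,\mathcal H)\cup S$ at $X$ if and only if $S$ is a clique and $\mathcal H$ has no directed edge from $ne(X,\mathcal H)\setminus S$ into $S$.*

**Lemma 2 (Fang et al., 2025)** *On $[\mathcal G^*]$, any pairwise knowledge is equivalent to a conjunction of clauses of the form "$V$ has a child in the set $A$".*

### 2.3 POSSIBLE EFFECTS AND UNIFORM COLLAPSING

Fix a treatment $X$ and a target $Y\ne X$. Let $P$ be the set of vertices that are parents of $X$ in every DAG of $[\mathcal G^*,\mathcal B]$, and put $\Gamma=ne(X,\mathcal G^*)\setminus P$. We assume $Y\notin P$, since otherwise there is only one possible effect.

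A *possible set* is a set $S=pa(X,\mathcal G)\setminus P$ with $\mathcal G\in[\mathcal G^*,\mathcal B]$. It is a clique in $\Gamma$. Its *effect* $\theta_S$ maps each positive density $f$ Markovian to $\mathcal G^*$ to

$$f(y\mid do(x))=\begin{cases}f(y),&Y\in S,\\ \int f(y\mid x,p,s)\,f(p,s)\,dp\,ds,&Y\notin S.\end{cases}$$

As in Guo & Perković (2021), two effects are distinct if they differ as maps. Let $N$ be the number of distinct effects.

Following Liu et al. (2020), a set $A\not\ni Y$ is *uniformly subtractable* if $pa(X,\mathcal G)\setminus A$ is a back-door adjustment set for $(X,Y)$ in every DAG $\mathcal G$ of the class with $Y\notin pa(X,\mathcal G)$.

**Lemma 3 (Liu et al., 2020, Proposition 1)** *Let $Y\notin pa(X,\mathcal G)$ and $A\subseteq pa(X,\mathcal G)$. Then $pa(X,\mathcal G)\setminus A$ is a back-door adjustment set if and only if, together with $X$, it d-separates $A$ from $Y$.*

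## 3 THE NUMBER OF COLLAPSED PARENTAL SETS

Subtracting members of $P$ does not change the number of parental sets, so we only consider subsets of $\Gamma$.

**Definition 1 (Collapsed Sets)** *A vertex of a possible set is retained if it is $Y$ or is not uniformly subtractable. Let $K$ be the set of retained vertices. The collapsed sets are the sets $S\cap K$ with $S$ possible, and $M$ is their number.*

When $\mathcal B=\emptyset$, the collapsed sets are the cliques of $K$. Thus $M$ is the size of the multiset returned by collapsible IDA.

### 3.1 EXITS

**Definition 2 (Exits)** *A route is a partially directed path in $\mathcal G^*$ that ends at $Y$ and avoids $P$. For $S\subseteq\Gamma$, a vertex $V\in S\cup X$ is an exit of $S$ if some route from $V$ meets $S\cup X$ only in $V$. The set of exits is denoted by $ex(S)$.*

Routes are always taken in the CPDAG, even when knowledge is available. Keeping only the exits amounts to pruning each set separately, in the manner of VanderWeele & Shpitser (2011) and Henckel et al. (2022). The next two results express $N$ and $M$ through exits. All proofs are given in Appendix A.

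**Proposition 1** *Two possible sets have the same effect if and only if they have the same exits. For almost all linear Gaussian parameters, the possible average causal effects take exactly $N$ values.*

**Proposition 2** *The set $K$ is the union of the sets $ex(S)\setminus X$ over all possible $S$, and $ex(S\cap K)=ex(S)$ for each such $S$. A subset of $\Gamma\setminus Y$ is uniformly subtractable if and only if it is disjoint from $K$.*

Hence $M\ge N$, and $M$ is the smallest number of sets that uniform subtraction can leave. If $N=1$, then $M=1$, because every possible set contains all of $K$.

### 3.2 NO BACKGROUND KNOWLEDGE

**Theorem 1** *For every $N\ge2$, the largest value of $M$ over all CPDAGs with $N$ possible effects is $2N-2$.*

The idea is to delete one exit from each duplicate. This reopens a route for all remaining vertices, and different duplicates lead to different effects.

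Our examples share one construction. Take an undirected chordal graph in which $X$ is adjacent to all other vertices. Add $Y$ and a vertex $V_0$, and draw arrows into $Y$ from $V_0$, from $X$, and from some vertices called *gates*. Every arrow lies in a v-structure involving $V_0$. The result is therefore a CPDAG with the chordal graph as a chain component.

**Example 1** *Take one gate $U$ and pairwise nonadjacent vertices $Z_1,\dots,Z_{N-2}$, each adjacent to $U$. The possible sets $\emptyset$ and $\{Z_i\}$ have exits $\{X\}$ and $\{X,Z_i\}$. The remaining possible sets, $\{U\}$ and $\{U,Z_i\}$, all have exits $\{X,U\}$. There are $N$ effects, every neighbor is retained, and $M=2N-2$.*

### 3.3 EDGE KNOWLEDGE

Write $U\prec Z$ if $\mathcal H$ has a nontrivial directed path from $U$ to $Z$ inside $ne(X,\mathcal H)$. An exit can now be deleted only together with everything above it. The following pattern measures the resulting loss.

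**Definition 3 (Crown)** *A crown of order $k\ge2$ consists of distinct vertices $U_1,\dots,U_k,Z_1,\dots,Z_k\in K$ such that $U_i\prec Z_j$ if and only if $i\ne j$.*

**Theorem 2** *Let $\mathcal B$ be edge knowledge, $N\ge2$ and $r\ge1$. If there is no crown of order $r+1$, or if $r=\lfloor\log_2N\rfloor$, then*

$$M\le N+\sum_{j=1}^{r}\binom{N-2}{j}.$$

*For fixed $r$, the largest value of $M$ without a crown of order $r+1$ is $\Theta(N^r)$.*

For $r=1$ the bound is again $2N-2$. This covers tiered knowledge, because tiered maximal PDAGs are chain graphs (Bang & Didelez, 2023) and so have no directed edge between neighbors of $X$. Crowns are the standard examples of order dimension (Dushnik & Miller, 1941). They also govern a binomial bound on the size of concept lattices (Albano & Chornomaz, 2017).

To describe the worst case over all edge knowledge, define

$$p_m(t)=\max\Big\{\prod_{i=1}^m(1+t_i):\ t_i\in\mathbb Z_{\ge0},\ \sum_it_i\le t\Big\},\qquad \varphi(N)=\max_{1\le m\le\log_2N}p_m(N-2^m).$$

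The first maximum is attained by splitting $t$ as evenly as possible, and $p_0=1$.

**Theorem 3** *For every $N\ge2^{20}$, the largest value of $M$ under edge knowledge with $N$ possible effects is*

$$N-1+\varphi(N)=(N/\log_2N)^{\log_2N+O(1)}.$$

*The value $N-1+\varphi(N)$ is attained for every $N\ge2$.*

**Example 2** *Take a clique consisting of $X$, gates $U_1,\dots,U_m$, and vertices $Z_{i,k}$ for $1\le i\le m$ and $1\le k\le t_i$. Let $\mathcal B$ require $Z_{i,k}\to Z_{i,k+1}$, and $U_j\to Z_{i,k}$ whenever $j\ne i$. The DAGs correspond to the total orders of the clique that respect these arrows.*

*A possible set that misses a gate is of one of two kinds. It is either a proper subset of the gates, or it consists of all gates except $U_i$ and a nonempty initial segment of the $i$-th chain. There are $2^m-1+\sum_it_i$ such sets. All their vertices are exits, so their effects are distinct and every neighbor is retained. The $\prod_i(1+t_i)$ possible sets that contain all gates share one further effect. Hence*

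$$N=2^m+\sum_it_i,\qquad M=N-1+\prod_i(1+t_i).$$

### 3.4 ANCESTRAL KNOWLEDGE

**Theorem 4** *For every $N\ge2$, the largest value of $M$ under pairwise knowledge with $N$ possible effects is $2^{N-2}+N-1$.*

**Example 3** *Take a clique consisting of $X$, one gate $U$, and $Z_1,\dots,Z_{N-2}$. For each $i<j$, add a vertex $V_{ij}$ with parents $Z_i,Z_j,V_0$. The graph remains a CPDAG. Let $\mathcal B$ state that $U$ is an ancestor of every $V_{ij}$. This says exactly that at most one $Z_i$ precedes $U$ in the order of the clique.*

*The possible sets without $U$ are $\emptyset$ and the singletons $\{Z_i\}$. They give $N-1$ effects and show that every $Z_i$ is retained. All $2^{N-2}$ sets containing $U$ are possible, and they share the exits $\{X,U\}$.*

## 4 ALGORITHM

Under edge knowledge, Theorem 3 shows that listing the collapsed sets and then discarding duplicates can take time superpolynomial in $N$. We avoid this by visiting only one set per effect.

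A set of neighbors of $X$ in $\mathcal H$ is *down-closed* if it contains everything below each of its members under $\prec$. Let $\downarrow Z$ consist of $Z$ and everything below it. A down-closed clique of $K$ is *reduced* if all its maximal elements are exits. The next result makes this test local.

**Proposition 3** *Let $S\subseteq\Gamma$ and $V\in S\cup X$. Then $V\in ex(S)$ if and only if the subgraph of $\mathcal G^*$ induced by $\Gamma\cup X$ contains a path from $V$ to $ex(\Gamma)$ that meets $S\cup X$ only in $V$.*

**Algorithm 1** Local enumeration without duplicates

**Require:** A CPDAG $\mathcal G^*$, its maximal PDAG $\mathcal H$ under edge knowledge, and vertices $X,Y$.

**Ensure:** Every possible effect, once.

1. Find $ex(\Gamma)$ by a backward search from $Y$ in $\mathcal G^*$ that avoids $P$ and does not continue through $\Gamma\cup X$.
2. Compute $\prec$ and $K=\{Z\in ne(X,\mathcal H):Z\in ex(\downarrow Z)\}$. Number $K$ consistently with $\prec$.
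3. Call Visit$(\emptyset)$, where Visit$(S)$ does the following.
   - Report $f(y)$ if $Y\in S$. Otherwise, report the effect obtained by adjusting for $P\cup(ex(S)\setminus X)$.
   - For each $Z\in K$ numbered after all members of $S$, call Visit$(S\cup Z)$ if $S\cup Z$ is reduced.

**Proposition 4** *Algorithm 1 is correct. If $\mathcal G^*$ has $n$ vertices and $e$ edges, and $d=|\Gamma|+1$, it takes $O(n+e+Nd^3)$ time apart from estimation.*

The algorithm of Guo & Perković (2021) is also minimal, and it covers joint interventions. For a single treatment, Algorithm 1 has the advantage that its graphical work per effect depends only on the number of neighbors of $X$ in $\mathcal G^*$.

## 5 NUMERICAL COMPARISON

Our results concern worst cases, so we evaluate the three constructions instead of simulating random graphs. The table gives the number $M$ of collapsed sets.

| $N$ | No knowledge (maximum) | Edge knowledge (Example 2) | Pairwise knowledge (maximum) |
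|---|---|---|---|
| 10 | 18 | 25 | 265 |
| 20 | 38 | 144 | 262,163 |
| 50 | 98 | 8,149 | $2^{48}+49$ |
| 100 | 198 | 661,599 | $2^{98}+99$ |

Adding knowledge to a fixed CPDAG never increases $M$. The gap arises because knowledge can eliminate most of the effects while leaving most of the duplicates.

## 6 CONCLUDING REMARKS

For a CPDAG, even perfect removal of duplicates saves less than half of the adjustments made by collapsible IDA. This guarantee extends to tiered knowledge, but it fails for general edge knowledge and fails more strongly for ancestral knowledge. Under edge knowledge, Algorithm 1 avoids the loss.

We have not determined the exact maximum in Theorem 3 for all $N<2^{20}$. In that range it lies between Example 2 and the bound of Theorem 2. The threshold was not optimized, but Appendix B shows that some threshold is necessary.

## References

Albano, A. and Chornomaz, B. Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension. *International Journal of General Systems*, 46, 2017.

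Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *The Annals of Statistics*, 25, 1997.

Avis, D. and Fukuda, K. Reverse search for enumeration. *Discrete Applied Mathematics*, 65, 1996.

Bang, C. W. and Didelez, V. Do we become wiser with time? On causal equivalence with tiered background knowledge. In *UAI*, 2023.

Deng, Y., Sun, Y., Li, Z., and Liu, H. Estimate collapsibility of causal effects in completed partial DAGs via strong d-convex hulls. arXiv:2606.08941, 2026.

Dushnik, B. and Miller, E. W. Partially ordered sets. *American Journal of Mathematics*, 63, 1941.

Fang, Z. and He, Y. IDA with background knowledge. In *UAI*, 2020.

Fang, Z., Zhao, R., Liu, Y., and He, Y. On the representation of pairwise causal background knowledge and its applications in causal inference. *Journal of Machine Learning Research*, 26, 2025.

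Guo, F. R. and Perković, E. Minimal enumeration of all possible total effects in a Markov equivalence class. In *AISTATS*, 2021.

Henckel, L., Perković, E., and Maathuis, M. H. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society, Series B*, 84, 2022.

Korte, B., Lovász, L., and Schrader, R. *Greedoids*. Springer, 1991.

Liu, Y., Fang, Z., He, Y., and Geng, Z. Collapsible IDA: Collapsing parental sets for locally estimating possible causal effects. In *UAI*, 2020.

Maathuis, M. H., Kalisch, M., and Bühlmann, P. Estimating high-dimensional intervention effects from observational data. *The Annals of Statistics*, 37, 2009.

Meek, C. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

Pearl, J. *Causality*. Cambridge University Press, 2009.

Perković, E., Kalisch, M., and Maathuis, M. H. Interpreting and using CPDAGs with background knowledge. In *UAI*, 2017.

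VanderWeele, T. J. and Shpitser, I. A new criterion for confounder selection. *Biometrics*, 67, 2011.

# Supplementary Material

## A PROOFS

### A.1 PRELIMINARIES

Let $C$ be the chain component of $X$. For $S\subseteq\Gamma$, let $R(S)$ be the set of vertices that have a route avoiding $S\cup X$.

**Lemma 4** *Let $T\subseteq S\subseteq\Gamma$.*

*(a) $ex(S)\cap(T\cup X)\subseteq ex(T)$ and $R(S)\subseteq R(T)$.*

*(b) If $ex(S)\subseteq T\cup X$, then $ex(T)=ex(S)$ and $R(T)=R(S)$.*

*(c) If $S$ is a clique and $S\setminus T$ contains an exit of $S$, then $ex(T)=T\cup X$.*

*Proof.* Part (a) is immediate.

For (b), if a route meets $S\cup X$, its last vertex there is an exit of $S$, and hence lies in $T\cup X$. So a route avoiding $T\cup X$ avoids $S\cup X$. Likewise, if a route meets $T\cup X$ only in its first vertex, that vertex is an exit of $S$. Part (a) gives the opposite inclusions.

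For (c), let $U\in S\setminus T$ be an exit. Every $V\in T\cup X$ is joined to $U$ by an undirected edge of $\mathcal G^*$. Prepend this edge to a route witnessing $U\in ex(S)$. □

**Lemma 5** *A shortest route from a given vertex that avoids a given set is chordless, and has no collider in any DAG of $[\mathcal G^*]$.*

*Proof.* An undirected or forward chord would shorten the route. A backward chord would close a partially directed cycle. A collider on a chordless path is a v-structure, so the route would contain a backward edge in $\mathcal G^*$. □

The next argument adapts the proof of Theorem 1 of Liu et al. (2020).

**Lemma 6** *Let $S$ be possible, $Y\notin S$ and $A\subseteq S$. The set $W=X\cup P\cup(S\setminus A)$ d-separates $A$ from $Y$ if and only if $A\cap ex(S)=\emptyset$.*

*Proof.* Fix $\mathcal G\in[\mathcal G^*]$. An exit in $A$ has a route avoiding $W$, and a shortest one is d-connecting by Lemma 5.

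Conversely, let $\pi$ be d-connecting from $Z\in A$ to $Y$ given $W$. Let $\pi(Z,U)$ be its longest initial segment inside $C$. If $U\ne Y$, let $V$ be the next vertex. The edge between $U$ and $V$ is directed in $\mathcal G^*$. If it were $V\to U$, then $V\in P$ would be a non-collider blocking $\pi$. Hence $U\to V$.

No descendant of $V$ in $\mathcal G$ lies in $C\cup pa(X,\mathcal G^*)$, since that would give a partially directed cycle. In particular, no descendant of $V$ lies in $W$. Therefore $\pi(U,Y)$ is directed and avoids $W$. This also holds trivially when $U=Y$.

Every vertex of $W$ on $\pi(Z,U)$ is an interior collider. Its two adjacent vertices on $\pi$ are adjacent to each other, because $C$ contains no v-structure. Colliders are never consecutive, so we can skip all of them. This gives a route from $Z$ avoiding $W$. Its last vertex in $A$ is an exit of $S$. □

### A.2 PROOFS OF PROPOSITIONS 1 AND 2

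*Proof of Proposition 1.* We have $Y\in S$ if and only if $ex(S)=\{Y\}$, and then the effect is $f(y)$. Otherwise, Lemma 6 shows that $f(y\mid x,p,s)$ does not depend on the coordinates in $S\setminus ex(S)$. So $\theta_S$ is the adjustment formula for $P\cup(ex(S)\setminus X)$. Thus equal exits give equal effects.

Now let $ex(S)\ne ex(S')$. If all exits of $S\cup S'$ were in $(S\cap S')\cup X$, Lemma 4(b) would give $ex(S)=ex(S\cup S')=ex(S')$. By symmetry, we may therefore assume that $S\cup S'$ has an exit $Z\in S\setminus S'$.

Let $\mathcal G$ be a DAG with possible set $S$. Prepend $X\leftarrow Z$ to a shortest route witnessing $Z\in ex(S\cup S')$. By Lemma 5, the resulting path has no collider in $\mathcal G$, and it avoids $P\cup S'$.

Consider the linear model on $\mathcal G$ with independent standard normal errors, coefficient $1$ on this path, and coefficient $0$ elsewhere. The average effect under $S$ is zero, as all edges out of $X$ have coefficient zero. Moreover, $P\cup S'$ is independent of $(X,Y)$, and $\mathrm{Cov}(X,Y)=1$. The average effect under $S'$ is thus $1/\mathrm{Var}(X)\ne0$.

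Equivalent DAGs define the same Gaussian family. The difference of the two average effects is therefore a nonzero rational function of the parameters of any one DAG. It vanishes only on a null set. □

*Proof of Proposition 2.* By Lemmas 3 and 6, a set $A\subseteq\Gamma\setminus Y$ is uniformly subtractable exactly when it contains no exit of any possible $S\not\ni Y$. A possible set containing $Y$ has $Y$ as its only exit. This gives both characterizations. The equality $ex(S\cap K)=ex(S)$ follows from Lemma 4(b). □

### A.3 CHARGING THE DUPLICATES

Call a partial order on $K$ *admissible* if, for every $Z\in K$, the set $\downarrow Z$ is a clique and $Z\in ex(\downarrow Z)$. Let $\mathcal I$ be the family of down-closed cliques of $K$.

**Lemma 7** *Under any pairwise knowledge, the order with no strict comparisons is admissible. Under edge knowledge, the order of Section 3.3 is admissible, and its family $\mathcal I$ is the family of collapsed sets.*

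*Proof.* Each $Z\in K$ is an exit of a possible set $S$. By Lemma 4(a), it is an exit of $\{Z\}$.

Under edge knowledge, Lemma 1 says that the possible sets are the down-closed cliques of $ne(X,\mathcal H)$. Hence $\downarrow Z\subseteq S$ is a clique with exit $Z$. If $Z'\prec Z$, Lemma 4(c) shows that $Z'$ is an exit of the possible set $\downarrow Z'$, so $Z'\in K$. Thus $K$ is down-closed, and the sets $S\cap K$ are exactly its down-closed cliques. □

For the rest of this section and in the upper bounds of A.4 and A.5, fix any admissible order. Group the members of $\mathcal I$ into *classes* with equal exits. Write $M=|\mathcal I|$ and let $N\ge2$ be the number of classes. Under edge knowledge with its own order, this agrees with the main text. Define reduced sets as in Section 4.

Each class contains exactly one reduced set. Indeed, for $S\in\mathcal I$, let $B\subseteq S$ be the down-closure of $ex(S)\setminus X$. By Lemma 4(b), $B$ is in the class of $S$, and its maximal elements are exits. If $S$ is reduced, then $S=B$.

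The *width* of a reduced set $B$ is the size of its set $\max B$ of maximal elements. Its *cube* is

$$Q(B)=\{B\setminus A:A\subseteq\max B\}.$$

All members of the cube are reduced by Lemma 4(c). Hence every width is at most $\log_2N$.

We say that $U$ *marks* $T\in\mathcal I$ if $U\notin T$, the set $T\cup U$ belongs to $\mathcal I$ and is not reduced, and $U\in ex(T\cup U)$. A marked set is reduced by Lemma 4(c). Let $B$ be the reduced set in the class of $T\cup U$. Since $U$ is an exit and is maximal in $T\cup U$, we have $U\in\max B$. We say that $T$ is *charged* to $(B,U)$. Let $t(B,U)$ be the number of sets charged to this pair.

We will use the following observation twice.

> **(∗)** If $U$ marks $T$, and $V\in\Gamma\setminus T$ is adjacent to every vertex of $T$, then $V\notin R(T\cup U)$.

To see this, note that some $Z\in T$ is not an exit of $T\cup U$, because that set is not reduced. A route from $V$ avoiding $T\cup U\cup X$, preceded by $Z-V$, would make $Z$ an exit.

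**Lemma 8** *Each set is marked by at most one vertex. A reduced set minimizing $|R(\cdot)|$ is unmarked, and at most $N-2$ sets are marked.*

*Proof.* Suppose that distinct vertices $U,U'$ mark $T$. Both have routes avoiding $T\cup X$. Take a shortest route among those that avoid $T\cup X$ and start at $U$ or $U'$. By (∗), it passes through the other vertex. Its remainder is a shorter such route, a contradiction.

If $T$ is charged to $(B,U)$, then $R(B)=R(T\cup U)\subsetneq R(T)$, since $U\in R(T)$. So a minimizer is unmarked. As $R(B)\subseteq R(\emptyset)$ for all $B$ and $N\ge2$, there is a nonempty minimizer. The empty set is also unmarked, because a singleton whose vertex is an exit is reduced. □

**Lemma 9** *Let $B$ be the reduced set in the class of $S\in\mathcal I$. For $U\in\max B$, put $S^U=\{Z\in S:U\not\preceq Z\}$.*

*(a) Every $Z\in S\setminus B$ lies in some $S^U$.*

*(b) We have $B\subseteq S^U\cup U$, and either $S^U=B\setminus U$ or $S^U$ is charged to $(B,U)$.*

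*Consequently, the class of $B$ has at most $\prod_{U\in\max B}(1+t(B,U))$ members.*

*Proof.* If (a) fails for $Z$, then $B\subseteq\ \downarrow Z\subseteq S$. Lemma 4(b) gives $ex(\downarrow Z)=ex(S)\not\ni Z$, contrary to admissibility.

For (b), $S^U$ is down-closed and contains $B\setminus U$. Hence $S^U\cup U=S^U\cup B$ belongs to $\mathcal I$ and lies between $B$ and $S$. It is in the class of $B$, has $U$ as an exit, and is reduced only if it equals $B$.

Finally, (a) shows that $S$ is determined by $B$ and the sets $S^U$. □

### A.4 PROOFS OF THEOREMS 1 AND 2

*Proof.* There are $M-N$ members of $\mathcal I$ that are not reduced. Let $S$ be one, and let $B$ be the reduced set in its class. By Lemma 9(a), we can choose an inclusion-minimal set $I\subseteq\max B$ with

$$S\setminus B\subseteq\bigcup_{U\in I}S^U.$$

Then $1\le|I|\le\log_2N$. By minimality, for each $U\in I$ there is a vertex $Z_U\in S\setminus B$ that lies in $S^U$ and in no other $S^{U'}$ with $U'\in I$. Thus $U'\prec Z_U$ if and only if $U'\ne U$. When $|I|\ge2$, these vertices form a crown of order $|I|$, which contains crowns of all smaller orders. Either hypothesis of Theorem 2 therefore gives $|I|\le r$.

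Assign to $S$ the family $\{S^U:U\in I\}$. Each member is marked by its $U$, by Lemma 9(b). The family determines $S$, because the marking vertices are unique and $S=\bigcup_{U\in I}(S^U\cup U)$. At most $N-2$ sets are marked, so

$$M-N\le\sum_{j=1}^r\binom{N-2}{j}.$$

Without knowledge the order has no strict comparisons, and $r=1$ gives $M\le2N-2$. Example 1 completes the proof of Theorem 1.

For the lower bound in Theorem 2, use Example 2 with $m=r$ and balanced $t_i$. It has $M\ge p_r(N-2^r)=\Omega(N^r)$. In any crown, the vertices $Z_j$ are pairwise incomparable. For $r\ge2$, the example is covered by the $r$ chains $U_{i+1}\prec Z_{i,1}\prec Z_{i,2}\prec\cdots$, with $i+1$ taken modulo $r$. So it has no crown of order $r+1$. For $r=1$, it is one chain and one isolated element, which contain no crown. □

### A.5 PROOF OF THEOREM 3

*Proof.* Example 2 attains the stated value. For the upper bound, let $N\ge2^{20}$ and $\Delta=M-N$. We must show that $\Delta+1\le\varphi(N)$.

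*Step 1: properties of $p_m$.* The function $p_m(t)$ is nondecreasing in both arguments. For $m\ge1$, the increment $p_m(t+1)-p_m(t)$ is the product of the $m-1$ largest factors in the balanced product for $t$. This is nondecreasing in $t$, so $p_m$ is convex on the nonnegative integers. Since $p_m(0)=1$, the function $p_m-1$ is superadditive.

Each class contributes its size minus one to $\Delta$. By Lemma 9, classes whose reduced sets have width at most $m$ and receive at most $t$ charges in total contribute at most $p_m(t)-1$.

*Step 2: an extreme cube.* Let $m$ be the largest width. Among the reduced sets of width $m$, choose $B_0$ with $|R(B_0)|$ smallest. Put $Q=Q(B_0)$ and $\tau=N-2^m$. If no member of $Q$ is marked, there are at most $\tau$ charges. Then $\Delta+1\le p_m(\tau)\le\varphi(N)$, and we are done.

Suppose instead that some $T=B_0\setminus A\in Q$ is charged to $(B,U)$. Then $U\notin B_0$, since otherwise $T\cup U\in Q$ would be reduced. As $B\subseteq T\cup U$, we get $B\setminus B_0=\{U\}$. Call such a set $B$ *special*, and write $U_B$ for this vertex. All members of $Q$ that are charged to $B$ are charged to the pair $(B,U_B)$.

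By (∗), no vertex of $A$ lies in $R(T\cup U)$. So every route avoiding $T\cup U\cup X$ also avoids $A$, and $R(B)=R(T\cup U)\subseteq R(B_0)$. For the same reason, a route witnessing $U\in ex(T\cup U)$ avoids $A$. Hence $U\in R(B_0)\setminus R(B)$.

The strict inclusion $R(B)\subsetneq R(B_0)$ has two consequences.

- Every special set has width at most $m-1$, by the choice of $B_0$. In particular, $m\ge2$.
- A minimizer of $|R(\cdot)|$ lies outside $Q$, since $R(T')\supseteq R(B_0)$ for all $T'\in Q$. By Lemma 8, at most $\tau-1$ sets outside $Q$ are marked.

*Step 3: counting.* Let $s$ be the number of sets outside $Q$ that are charged to special sets. The other classes contribute at most $p_m(\tau-1-s)-1$ to $\Delta$. By Lemma 9, the class of a special set $B$ has size at most

$$(1+t(B,U_B))\,p_{m-2}(s)\le2\,t(B,U_B)\,p_{m-2}(s).$$

The numbers $t(B,U_B)$ sum to at most $N$. Therefore

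$$\Delta+1\le p_m(\tau-1-s)+2N\,p_{m-2}(s).$$

The right side is convex in $s\in\{0,\dots,\tau-1\}$. Evaluating it at the endpoints gives

$$\Delta+1\le\max\{\,p_m(\tau-1)+2N,\ \ 3N\,p_{m-2}(\tau)\,\}.\tag{1}$$

*Step 4: both terms are at most $\varphi(N)$.* Put $L=\log_2N$ and $\ell=\lfloor L\rfloor\ge m$. Since $N\ge2^{20}$, we have $N/(2L)\ge18\sqrt N$ and $2^{\ell-2}\ge N/8\ge6L$. Hence

$$\varphi(N)\ge p_{\ell-1}(N-2^{\ell-1})\ge\Big(\frac N{2L}\Big)^{\ell-1}\ge3N(9\sqrt N)^{\ell-2}\ge4N^2.\tag{2}$$

If $p_m(\tau-1)<2N^2$, then (2) bounds the first term of (1). Otherwise, raise one factor of the optimal product by one. That factor is at most $N$, so the product grows by at least $2N$. Thus the first term is at most $p_m(\tau)\le\varphi(N)$.

If all factors of the optimal product for $p_{m-2}(\tau)$ are below $9\sqrt N$, then (2) bounds the second term. This includes $m=2$. Otherwise, replace a factor $a\ge9\sqrt N$ by three balanced factors with sum $a+2$. This preserves $\sum_it_i$, and each new factor is at least $a/3$. The product is multiplied by at least $a^2/27\ge3N$. Thus the second term is also at most $p_m(\tau)\le\varphi(N)$.

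For the growth rate, the arithmetic-geometric mean inequality gives $p_m(N-2^m)\le(N/m)^m\le(N/L)^L$ for $1\le m\le L$. Together with (2), this yields $\varphi(N)=(N/L)^{L+O(1)}$. □

### A.6 PROOF OF THEOREM 4

The next lemma is a version of the exchange argument by which elimination orderings form an antimatroid (see Korte et al., 1991).

**Lemma 10** *Let $\mathcal G_1,\mathcal G_2\in[\mathcal G^*,\mathcal B]$. Let $A\not\ni X$ be a vertex set that contains the $\mathcal G_1$-children of all its members. Then $pa(X,\mathcal G)=pa(X,\mathcal G_2)\setminus A$ for some $\mathcal G\in[\mathcal G^*,\mathcal B]$.*

*Proof.* Orient the edges that touch $A$ as in $\mathcal G_1$, and all others as in $\mathcal G_2$. No edge leaves $A$, so the resulting graph $\mathcal G$ is acyclic and has the required parental set.

At a vertex of $A$, the v-structures are those of $\mathcal G_1$. At a vertex outside $A$, they are the v-structures of $\mathcal G_2$ with both parents outside $A$. This includes every v-structure of $\mathcal G_2$ at that vertex, since each also occurs in $\mathcal G_1$. Hence $\mathcal G\in[\mathcal G^*]$.

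A vertex in $A$ keeps its $\mathcal G_1$-children, and a vertex outside $A$ keeps its $\mathcal G_2$-children. So all clauses of Lemma 2 remain true. □

*Proof of Theorem 4.* Take $A$ in Lemma 10 to be the descendants of $X$ in $\mathcal G_1$ other than $X$. The resulting parental set is $pa(X,\mathcal G_1)\cap pa(X,\mathcal G_2)$. So the possible sets are closed under intersection. In particular, some DAG $\mathcal G_0$ in the class has $pa(X,\mathcal G_0)=P$, and each $Z\in K$ lies in a least possible set $S_Z$. By Proposition 2 and Lemma 4(a), $Z\in ex(S_Z)$.

Fix a topological order of $\mathcal G_0$, and let $V$ be the last vertex of $S_Z$. Let $A$ consist of $V$ and all later vertices. Since $V$ is a child of $X$ in $\mathcal G_0$, the set $A$ avoids $P\cup X$. Lemma 10 shows that $S_Z\setminus V$ is possible. By the minimality of $S_Z$, we have $V=Z$.

Thus $Z$ is the last vertex of $ex(S_Z)\setminus X$. The sets $ex(S_Z)$ are therefore distinct from each other and from $ex(\emptyset)$. This proves $|K|\le N-1$.

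Let $M'\le2^{|K|}$ be the number of all cliques in $K$, and let $N'\ge N$ be the number of their exit sets. Apply the upper bound of A.4 with $r=1$ to the order with no strict comparisons, which is admissible by Lemma 7. It gives $M'\le2N'-2$.

The collapsed sets are among these cliques, and removing sets cannot increase the number of duplicates. Hence

$$M-N\le M'-N'\le M'/2-1\le2^{N-2}-1.$$

Example 3 attains this bound. □

### A.7 PROOFS OF PROPOSITIONS 3 AND 4

*Proof of Proposition 3.* Given such a path, append a route witnessing that its last vertex is in $ex(\Gamma)$. This shows that $V\in ex(S)$.

Conversely, take a shortest route witnessing $V\in ex(S)$. It is chordless by Lemma 5. Suppose that it leaves $\Gamma\cup X$ at $U$ and next returns at $U'$. This segment lies in $C$, since otherwise there would be a partially directed cycle with a directed edge. Its interior avoids $P\cup\Gamma\cup X$, so no interior vertex is adjacent to $X$. In particular, $U,U'\in\Gamma$. The segment and $X$ then form a chordless cycle of length at least four in $C$, a contradiction.

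Hence the vertices of the route in $\Gamma\cup X$ form an initial segment. The last of them is in $ex(\Gamma)$. □

*Proof of Proposition 4.* Each $Z\in ne(X,\mathcal H)$ lies in some possible set, so $\downarrow Z$ is the least such set by Lemma 1. Line 2 thus computes $K$, by Proposition 2 and Lemma 4(a). By A.2 and A.3, there is one reduced set for each effect, and the reported formula is that effect.

The highest-numbered vertex of a nonempty reduced set is maximal. Deleting it gives a member of the cube, which is reduced. By induction on size, every reduced set is visited exactly once. This is a reverse search in the sense of Avis & Fukuda (1996).

Line 1 takes $O(n+e)$ time. By Proposition 3, one search in the local subgraph computes $ex(S)$ in $O(d^2)$ time. Line 2 therefore takes $O(d^3)$ time. Each of the $N$ visits makes at most $d$ tests, each of cost $O(d^2)$. □

## B FURTHER DISCUSSIONS

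**A Small Exception.** The formula of Theorem 3 gives $12$ at $N=7$, but $M=13$ occurs. Let the neighbors of $X$ form the two cliques $\{U,U_1,U_2\}$ and $\{U_1,U_2,Z_1,Z_2\}$, with $U$ as the only gate. Require $U_2\to Z_1$ and $U_1\to Z_2$. The possible sets are as follows.

- The sets $\emptyset$, $\{U_1\}$, $\{U_2\}$, $\{U_2,Z_1\}$ and $\{U_1,Z_2\}$ give five effects.
- The four cliques containing $U$ give a sixth.
- The four cliques containing $U_1$ and $U_2$ but not $U$ give a seventh.

Every neighbor is an exit of one of these sets, so all thirteen survive collapsing.

**Other Notions of Uniformity.** The lower bounds do not depend on the use of the back-door criterion. By A.6 and Proposition 1, each $Z\in K$ has two possible sets, $S_Z$ and $S_Z\setminus Z$, with different effects. A correct method that ignores the orientations of a fixed set of edges at $X$ must therefore keep every edge between $X$ and $K$. If it enumerates all possible orientations of the edges that it keeps, it considers at least $M$ cases.
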